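# Which Rao-Blackwellizations are safe for deterministic sweep Markov chains?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berg, Zhu and Clayton showed that, for a deterministic sweep Gibbs sampler, conditioning the integrand one update ahead never increases the asymptotic variance. We determine all conditioning rules with this guarantee for sweeps of $K\ge3$ reversible updates. A rule may use any fixed linear combination of iterated conditional expectations, with a different combination at each position in the sweep. If all updates are Gibbs updates, every safe rule is a fixed weight control variate estimator, up to end terms. If exactly one update is an arbitrary reversible kernel, the safe rules form a modified family. If two or more are, only the empirical average is safe. We also find how much two natural unsafe rules can lose. For positive reversible kernels, the worst factor by which one-step conditioning multiplies the variance is an explicit constant $1.0253\ldots$. For Gibbs kernels, the worst factor for $m$-step conditioning lies between $(m+1)^2/(4m)$ and $(m+3)/4$.

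## 1 Introduction

Markov chain Monte Carlo (MCMC) estimates an integral $\int\pi(dx)g(x)$ by simulating a chain $X_0,X_1,\ldots$ that preserves $\pi$ and reporting
$$M^{-1}\sum_{t=0}^{M-1}g(X_t).\tag{1}$$
The accuracy of a long run is governed by the asymptotic variance of this average. Since Gelfand and Smith (1990), it has been common to replace $g$ in (1) by a conditional expectation. This practice is called Rao-Blackwellization and is surveyed by Robert and Roberts (2021). It cannot increase the variance for independent draws, but it can for Markov chains. We call a conditioning rule *safe* for a class of samplers if it never increases the asymptotic variance, whatever the target and the integrand.

A few guarantees of this kind are known. Liu et al. (1994) proved one for two-component Gibbs samplers and integrands that depend on a single component. They and Geyer (1995) also gave counterexamples, and Geyer gave a criterion for a given conditioning to help on a given chain. McKeague and Wefelmeyer (2000) showed that, for a reversible chain, conditioning any number of steps ahead is safe. Azaïs et al. (2026) studied the same estimators on countable spaces, measuring error by the sum of the variances of the estimated point probabilities. For that criterion, they showed that one step always helps, while a second step can lose ground without reversibility.

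Deterministic sweeps, which apply $K$ kernels in a fixed order, are generally not reversible. Berg et al. (2019) nevertheless proved that conditioning one update ahead is safe for every deterministic sweep Gibbs sampler. They deduced this from a cancellation in the variance of their *fixed weight* control variate estimator, which adapts a method of Dellaportas and Kontoyiannis (2012). They also noted that their rule keeps the first term of a series solving the Poisson equation. Their simulations apply it to Metropolis sweeps as well, although the guarantee does not cover these.

This leads us to ask which other rules are safe. One could keep a second term of the series, average all $K$ conditional expectations, or look for a version suited to Metropolis updates. We answer the question for all finite linear combinations of iterated conditional expectations when $K\ge3$. The cancellation found by Berg et al. turns out to be necessary for safety. It can be extended to sweeps with one non-Gibbs update, and no further. We then bound the loss from the two most natural unsafe rules.

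Section 2 defines the samplers and rules, and Section 3 states the classification. Section 4 gives the worst-case comparisons, and Section 5 works out examples. Section 6 discusses the scope of the results. Proofs are in the appendices.

## 2 Samplers, conditioning rules, and notation

### 2.1 $K$-component samplers

Let $\pi$ be a probability measure on a Polish space. Write $\langle f,g\rangle=\int\pi(dx)f(x)g(x)$, and let $L_0^2$ be the space of real square integrable functions with mean zero. A *Gibbs kernel* draws from the conditional distribution under $\pi$ given a statistic of the current state. It acts on $L_0^2$ as an orthogonal projection. A reversible kernel acts as a self-adjoint contraction, and it is *positive* if this operator is positive semidefinite.

Fix $K\ge2$ and reversible kernels $\Pi_1,\ldots,\Pi_K$, with indices read modulo $K$. The chain starts from $X_0\sim\pi$ and draws $X_{t+1}$ from $\Pi_{k(t)}(X_t,\cdot)$, where $k(t)\equiv t+1$. Put
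$$D_k=I-\Pi_k,\qquad P_k^m=\Pi_k\Pi_{k+1}\cdots\Pi_{k+m-1},\qquad P_k^0=I,\qquad Q=K^{-1}\sum_k\Pi_k .$$
We also fix a set $\mathcal R\subset\{1,\ldots,K\}$ of positions at which an arbitrary reversible kernel, such as a Metropolis–Hastings kernel, is allowed. The other positions hold Gibbs kernels.

### 2.2 Conditioning rules

Let $\mathcal A$ be the algebra of real polynomials in noncommuting symbols $\Pi_1,\ldots,\Pi_K$, subject only to $\Pi_k^2=\Pi_k$ for $k\notin\mathcal R$. A basis is given by the *words* $\Pi_{k_1}\cdots\Pi_{k_n}$, $n\ge0$, in which no Gibbs symbol occurs twice in a row. Reversing all the words of $p\in\mathcal A$ gives its adjoint $p^*$.

A *rule* is a tuple $r\in\mathcal A^K$ such that the coefficients of $r_1+\cdots+r_K$ sum to $K$. Its estimator is
$$M^{-1}\sum_{t=0}^{M-1}(r_{k(t)}g)(X_t).\tag{2}$$
The condition on the coefficients makes (2) unbiased over complete sweeps. We write $\Sigma_r$ for the limit of $M$ times the variance of (2). The main examples are
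$$\begin{aligned}
&\text{$m$-step conditioning:}&&r_k=P_k^m,\\
&\text{fixed weight control variate:}&&r_k=I-D_kF,\qquad F\in\mathcal A .
\end{aligned}$$
We write $\Sigma_m$ for the variance of the first. Thus $\Sigma_0$ belongs to the empirical average and $\Sigma_1$ to the Rao-Blackwellized average of Berg et al. The second is their fixed weight scheme with weighted basis function $Fg$. Both examples are cases of the *general control variate rule*
$$r_k=I-q_{k-1}+\Pi_kq_k,\qquad q_1,\ldots,q_K\in\mathcal A,\tag{3}$$
with $q_k=\sum_{i<m}P_{k+1}^i$ and $q_k=F$, respectively.

Two rules are *equivalent* if they differ by $(w_{k-1}-w_k)_k$, where $w_k\in\mathcal A$ and $\Pi_kw_k=w_k$. In that case update $k$ almost surely leaves the value of $w_kg$ unchanged, because its mean square increment is $2\langle w_kg,D_kw_kg\rangle=0$. The two sums in (2) therefore differ only by two end terms, and they have the same asymptotic variance.

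## 3 Assumptions and classification results

### 3.1 Assumptions

We consider centered integrands $g\in L_0^2$ and samplers satisfying the following conditions.

- **(A.1)** Each $\Pi_k$ is reversible with respect to $\pi$, and it is a Gibbs kernel if $k\notin\mathcal R$.
- **(A.2)** The operator $\Pi_1\cdots\Pi_K$ has spectral radius less than one on $L_0^2$.

For given $K$ and $\mathcal R$, a rule is **safe** if $\Sigma_r\le\Sigma_0$ for every such sampler and integrand.

Our upper bounds on variances use (A.2) only to obtain square integrable solutions $\hat g_k$ of the Poisson equation below. They therefore also hold under the drift conditions of Berg et al. (2019, Proposition 1). Vector integrands are handled by taking linear combinations of their components.

A *matrix sweep* is a tuple of symmetric contractions $\Pi_1,\ldots,\Pi_K$ on a finite-dimensional Euclidean space, such that $\Pi_k$ is an orthogonal projection for $k\notin\mathcal R$.

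### 3.2 Results

We begin with the martingale variance formula used by Berg et al., stated for integrands that depend on the position in the sweep.

**Proposition 1.** *Assume (A.1)–(A.2) and let $h\in(L_0^2)^K$. The equations $\hat h_k-\Pi_k\hat h_{k+1}=h_k$ have a unique solution in $(L_0^2)^K$, and $M^{-1}\operatorname{Var}\sum_{t<M}h_{k(t)}(X_t)$ converges to*
$$\Sigma(h)=\frac1K\sum_k\langle\hat h_{k+1},(I-\Pi_k^2)\hat h_{k+1}\rangle=\frac1K\sum_k\{2\langle h_k,\hat h_k\rangle-\|h_k\|^2\}.\tag{4}$$

Write $\hat g_k$ for the solution when $h=(g,\ldots,g)$. Summing the $K$ equations gives
$$\sum_kD_k\hat g_{k+1}=Kg.\tag{5}$$
For the rule (3), the solution is $\hat h_{k+1}=\hat g_{k+1}-q_kg$, so
$$\Sigma_r=\frac1K\sum_k\langle\hat g_{k+1}-q_kg,\,(I-\Pi_k^2)(\hat g_{k+1}-q_kg)\rangle.\tag{6}$$

Our main result is the following.

**Theorem 1.** *Let $K\ge3$. A rule is safe if and only if it is equivalent to a rule (3) with the following two properties. First, for some $F\in\mathcal A$:*

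- *(a) if $\mathcal R=\emptyset$, then $q_1=\cdots=q_K=F$;*
- *(b) if $\mathcal R=\{j\}$, then $q_k=F=(I+\Pi_j)q_j$ for all $k\ne j$;*
- *(c) if $|\mathcal R|\ge2$, then $q_1=\cdots=q_K=F=0$.*

*Second, the polynomial*
$$\Delta=F+F^*-\frac1K\sum_kq_k^*(I-\Pi_k^2)q_k$$
*is positive semidefinite in every matrix sweep. For such a rule,*
$$\Sigma_r=\Sigma_0-\langle g,\Delta g\rangle.\tag{7}$$
*The forms (a)–(c) are already forced by safety for normal targets, linear integrands and positive kernels.*

The proof is in Appendix B, and its idea is as follows. The cross term in (6) is linear in the functions $D_k\hat g_{k+1}$. Identity (5) fixes their sum. By introducing a slowly mixing direction, we can move the individual terms arbitrarily far while hardly changing any conditional expectation used by the rule. A safe rule must therefore have a cross term that depends on the sum alone. An algebraic argument shows that only (a)–(c) achieve this.

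For Gibbs samplers, Theorem 1 is a converse to the results of Berg et al.: every safe rule is equivalent to one of their fixed weight estimators. It excludes several natural candidates and identifies the largest reduction that a safe rule can give.

**Corollary 1.** *Let $K\ge3$ and $\mathcal R=\emptyset$.*

- *(i) A rule $r_k=\sum_{i=0}^np_iP_k^i$ with $\sum_ip_i=1$ is safe if and only if $p_i=0$ for all $i\ge2$ and $0\le p_1\le2$. In particular, $m$-step conditioning is unsafe for every $m\ge2$.*
- *(ii) The only safe rule with $r_1=\cdots=r_K$ is the empirical average. In particular, averaging $Qg$ is unsafe.*
- *(iii) The fixed weight rule with $F=I+Q+\cdots+Q^{n-1}$ is safe and has variance $\Sigma_0-\sum_{i<2n}\langle g,Q^ig\rangle$. For every sampler and integrand, this variance decreases as $n\to\infty$ to the infimum of $\Sigma_r$ over all safe rules.*

By part (iii), one can safely look far ahead in a deterministic sweep by computing the later conditional expectations as if the sweep were random. Part (ii) fails for $K=2$, where $r_k=Q$ is equivalent to $r_k=\Pi_k$.

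The next statement includes $K=2$.

**Corollary 2.** *Let $K\ge2$. There is a safe rule that strictly reduces the variance for some sampler and integrand if and only if $|\mathcal R|\le1$. When $\mathcal R=\{j\}$, one such rule sets $f=(g+\Pi_jg)/2$ and averages*
$$r_jg=g/2,\qquad r_{j+1}g=g/2+\Pi_{j+1}f,\qquad r_kg=g-f+\Pi_kf\quad(k\ne j,j+1).\tag{8}$$
*It satisfies $\Sigma_r\le\Sigma_0-\langle g,f\rangle$, and $\langle g,f\rangle>0$ unless $\Pi_jg=-g$.*

## 4 Theoretical comparisons

### 4.1 One-step conditioning beyond Gibbs kernels

Many non-Gibbs kernels are positive. Examples are lazy reversible kernels and random walk Metropolis kernels with normal proposals (Baxendale, 2005). For sweeps of such kernels, one-step conditioning is unsafe, but it loses less than $2.54$ percent.

**Theorem 2.** *Let $b=0.1866\ldots$ be the positive root of $16b^3+15b^2+2b=1$, and put*
$$\kappa=\frac{(1+b)^2}{1+2b}=1.0253\ldots.$$
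*If all the kernels are positive, then $\Sigma_1\le\kappa\Sigma_0$. For every $K\ge2$, this is the best constant over sweeps of $K$ positive reversible kernels. Without positivity, $\Sigma_1/\Sigma_0$ is unbounded as soon as $\mathcal R\ne\emptyset$.*

### 4.2 Conditioning several Gibbs updates ahead

Let $R_m$ be the supremum of $\Sigma_m/\Sigma_0$ over all deterministic sweep Gibbs samplers, with any number of components, and all $g\ne0$.

**Theorem 3.** *For every $m\ge1$,*
$$\frac{(m+1)^2}{4m}\le R_m\le\frac{m+3}{4}.$$

The two bounds differ by less than $1/4$. At $m=1$, the upper bound is the inequality of Berg et al. (2019, Corollary 2). For larger $m$, keeping more terms of the Poisson series can multiply the variance by about $m/4$, although no individual summand in (2) has a larger variance than $g$.

Theorems 2 and 3 are proved in Appendix B.

### 4.3 Discussion

Like Berg et al., we allow a Gibbs kernel to condition on any statistic. Call a sampler *blockwise* if the state consists of $K$ blocks, update $k$ changes only block $k$, and the Gibbs updates use full conditional distributions. The counterexamples behind Corollary 1(i) and Theorems 2 and 3 are blockwise normal samplers. One step in the proof of Theorem 1 uses linearly dependent update directions.

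Those examples can also be put in blockwise form, using the standard device of additive secret sharing. Let $\phi_k$ be the statistic retained by Gibbs update $k$. Encode $x$ and each $\phi_k(x)$ injectively as points of the circle group. Split $x$ into $K$ uniformly random summands, one for each block. Independently, split each $\phi_k(x)$ among the blocks other than $k$.

The blocks other than $k$ then carry exactly the information $\phi_k(x)$ about $x$, or no information if $k\in\mathcal R$. Together with $x$, they determine block $k$. Applying $\Pi_k$ to $x$ is thus a blockwise update, and every variance $\Sigma_r$ is unchanged. For the enlarged chain, we assert (A.2) only on functions of $x$.

## 5 Numerical examples

The variances in this section are computed from exact formulas. Let $\pi$ be a centered normal distribution on $\mathbb R^K$ whose precision matrix $\Omega$ has unit diagonal. Put $v_k(x)=(\Omega x)_k$, so that $\langle v_j,v_k\rangle=\Omega_{jk}$. Update $k$ replaces $x_k$ by
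$$x_k-(1-\lambda_k)v_k(x)+(1-\lambda_k^2)^{1/2}\xi,\qquad\xi\sim N(0,1),\quad|\lambda_k|<1 .$$
This is a Gibbs update when $\lambda_k=0$, and the over-relaxed update of Adler (1981) when $\lambda_k<0$. Assumption (A.2) follows from Lemma 1 below after a linear change of variables.

For linear $f$ we have $D_kf=(1-\lambda_k)\langle f,v_k\rangle v_k$. If $g=\sum_kc_kv_k$, then (5) gives $D_k\hat g_{k+1}=Kc_kv_k$. Hence (6) becomes
$$\Sigma_r=\frac1K\sum_k\frac{1+\lambda_k}{1-\lambda_k}\bigl\{Kc_k-(1-\lambda_k)\langle q_kg,v_k\rangle\bigr\}^2.\tag{9}$$

### 5.1 Trivariate normal Gibbs sampler

Take $K=3$, all $\lambda_k=0$, $\Omega_{12}=\rho$, $\Omega_{13}=\Omega_{23}=0$ and $g=2v_1-v_2$. Then
$$\Sigma_0=15,\qquad\Sigma_1=\frac{(4+\rho)^2+(2+2\rho)^2}{3},\qquad\Sigma_2=\frac{(2+\rho+2\rho^2)^2+(1+4\rho)^2}{3}.$$
At $\rho=0.99$ we get $\Sigma_1\approx13.58$ and $\Sigma_2\approx16.37$. Conditioning twice is worse than not conditioning at all.

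### 5.2 Bivariate normal with one over-relaxed update

Take $K=2$, $\Omega_{12}=\rho$, $\lambda_1=\lambda$, $\lambda_2=0$ and $g=v_1$. Formula (9) gives the following.

| Rule | Asymptotic variance | $\lambda=-0.8,\ \rho=0.9$ |
|---|---|---|
| Empirical | $\dfrac{2(1+\lambda)}{1-\lambda}$ | 0.222 |
| One-step conditioning | $\dfrac{(1+\lambda)^3}{2(1-\lambda)}+\dfrac{\rho^2}{2}$ | 0.407 |
| Rule (8) | $\dfrac{(1+\lambda)(3+\lambda)^2}{8(1-\lambda)}+\dfrac{\rho^2(1+\lambda)^2}{8}$ | 0.071 |

One-step conditioning nearly doubles the variance, while rule (8) divides it by about three.

## 6 Conclusions and discussion

For Gibbs sweeps with at least three components, fixed weight control variates account for every conditioning rule with a universal guarantee. One Metropolis update can be accommodated by rule (8). With two such updates no rule can be guaranteed to help, although positivity limits the loss from one-step conditioning to less than three percent.

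The classification concerns finite rules whose coefficients are fixed in advance. It does not restrict weights estimated from the run, or rules that exploit the structure of a particular target. Nor does it cover methods that integrate out accept–reject variables (Casella and Robert, 1996; Douc and Robert, 2011). We have not determined the full list of safe rules for $K=2$, or the exact value of $R_m$ for $m\ge2$.

# Supplementary material

## A Proofs of Lemmas

Consider a matrix sweep on a space $E$. Call it *regular* if no $\Pi_k$ has eigenvalue $-1$, and *positive* if every $\Pi_k$ is positive semidefinite. Let $V_k$ be the range of $D_k$, let $D_k^{-1}$ be the inverse of $D_k$ on $V_k$, and put $\mathcal V=V_1\times\cdots\times V_K$. A *cycle* is an element $z\in\mathcal V$ with $\sum_kz_k=0$. For $x,y\in\mathcal V$ define
$$\gamma(x,y)=\sum_k\langle x_k,(2D_k^{-1}-I)y_k\rangle,\qquad
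\beta(x,y)=\sum_k\langle x_k,D_k^{-1}y_k\rangle-\sum_{1\le j\le k\le K}\langle x_k,y_j\rangle.$$
For a regular sweep, $\gamma$ is an inner product, and we write $\gamma(y)=\gamma(y,y)$. For a cycle $z$, expanding $\|\sum_kz_k\|^2=0$ gives
$$\beta(z,z)=\gamma(z)/2.\tag{10}$$
Thus, for a regular sweep, $\beta$ is nondegenerate on every subspace of cycles.

The first lemma turns matrix sweeps into samplers. We identify $v\in E$ with the linear function $x\mapsto\langle v,x\rangle$.

**Lemma 1.** *Take a regular matrix sweep with $\sum_kV_k=E$, and let $\pi=N(0,I_E)$. The updates*
$$x\mapsto\Pi_kx+(I-\Pi_k^2)^{1/2}\xi,\qquad\xi\sim N(0,I_E),$$
*satisfy (A.1)–(A.2), act as $\Pi_k$ on linear functions, and are positive if the sweep is positive. For $h\in E^K$, the* increment vector *$y=(D_k\hat h_{k+1})_k$ is the unique element of $\mathcal V$ with*
$$\sum_ky_k=\sum_kh_k,\qquad\beta(\zeta,y)=-\sum_{j\le k}\langle\zeta_k,h_j\rangle\quad\text{for every cycle }\zeta.\tag{11}$$
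*Moreover, $K\Sigma(h)=\gamma(y)$.*

*Proof.* The states before and after update $k$ are jointly normal with symmetric cross-covariance $\Pi_k$, so the update is reversible. If $\Pi_k$ is a projection, the update is the Gibbs kernel given $\Pi_kx$.

The update is the Mehler transform of $\Pi_k$. It acts on the Hermite polynomials of degree $n$ as the $n$th symmetric tensor power of $\Pi_k$ (Janson, 1997, Chapter 4). This gives the claim about positivity. It also shows that a full sweep has norm $\|\Pi_1\cdots\Pi_K\|$ on $L_0^2$. By regularity, $\|\Pi_kv\|=\|v\|$ forces $\Pi_kv=v$. Since $\sum_kV_k=E$, there is no nonzero common fixed vector, so the norm is less than one.

For linear $h$, the solution $\hat h$ is linear, and the Poisson equation reads $\hat h_{k+1}-\hat h_k=y_k-h_k$. Summing over $k$ gives the first condition in (11). For the second, pair
$$\hat h_{k+1}=\hat h_1+\sum_{j\le k}(y_j-h_j)$$
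with $\zeta_k$, sum over $k$, and use $\langle\zeta_k,\hat h_{k+1}\rangle=\langle\zeta_k,D_k^{-1}y_k\rangle$. Two solutions of (11) differ by a cycle $z$ with $\beta(z,z)=0$, so they coincide by (10). The last claim follows from (4) and $I-\Pi_k^2=2D_k-D_k^2$. ∎

The next lemma perturbs a sweep so that only a chosen subspace of cycles survives. The other cycles become slowly mixing directions and impose no condition in (11). We use rules written in the form
$$r_k=I-q_{k-1}+\Pi_kq_k+w_{k-1}-w_k,\qquad q_k,w_k\in\mathcal A.\tag{12}$$

**Lemma 2.** *Take a regular matrix sweep, a subspace $Z$ of its cycles, an element $y^0\in\mathcal V$, and a rule (12). Put $g=K^{-1}\sum_ky_k^0$ and $s=(D_kq_kg)_k$. Define $y\in y^0+Z$ and $\eta\in Z$ by*
$$\beta(\zeta,y)=-\sum_{k=1}^Kk\langle\zeta_k,g\rangle,\qquad\beta(\zeta,\eta)=\sum_k\langle\zeta_k,w_kg\rangle\qquad(\zeta\in Z).\tag{13}$$
*Then there is a sequence of normal samplers satisfying (A.1)–(A.2), with linear integrands, along which*
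$$K\Sigma_0\to\gamma(y),\qquad K\Sigma_r\to\gamma(y-s+\eta).$$
*The samplers are positive if the sweep is positive, and blockwise if $Z=\{0\}$.*

*Proof.* Give $\mathcal V$ its product inner product, and let $N$ be the orthogonal projection onto $Z^\perp$. For $\epsilon\ge0$ define $J_k^\epsilon:V_k\to E\oplus\mathcal V$ by
$$J_k^\epsilon v=\bigl(v,\ \epsilon N(0,\ldots,0,v,0,\ldots,0)\bigr),$$
with $v$ in position $k$. The map $O_k^\epsilon=J_k^\epsilon\{(J_k^\epsilon)^*J_k^\epsilon\}^{-1/2}$ is an isometry with the same range. Set
$$\Pi_k^\epsilon=I-O_k^\epsilon D_k(O_k^\epsilon)^*,\qquad g^\epsilon=K^{-1}\sum_kJ_k^\epsilon y_k^0 .$$
These depend continuously on $\epsilon$, and at $\epsilon=0$ they equal $\Pi_k\oplus I$ and $(g,0)$. Every eigenvalue of $\Pi_k^\epsilon$ is either $1$ or an eigenvalue of $\Pi_k$. Hence regularity, positivity and the projection property are preserved.

For $\epsilon>0$, restrict to the invariant subspace $\sum_kJ_k^\epsilon V_k$, to which Lemma 1 applies. Use the maps $J_k^\epsilon$ to identify the product of the ranges $J_k^\epsilon V_k$ with $\mathcal V$. Since
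$$\sum_kJ_k^\epsilon x_k=\Bigl(\sum_kx_k,\ \epsilon Nx\Bigr),$$
the cycles of the perturbed sweep are exactly $Z$. If $Z=\{0\}$, the ranges are linearly independent. Update $k$ moves the state only along the $k$th range, so the sampler is then blockwise.

We now find the increment vectors of the three parts of (12).

- For $(g^\epsilon,\ldots,g^\epsilon)$, (11) gives an element $y^\epsilon\in y^0+Z$ solving the perturbed version of the first equation in (13).
- For $(q_{k-1}g^\epsilon-\Pi_k^\epsilon q_kg^\epsilon)_k$, the Poisson solution is $(q_{k-1}g^\epsilon)_k$. The increment vector therefore tends to $s$.
- For $(w_{k-1}g^\epsilon-w_kg^\epsilon)_k$, the partial sums in (11) telescope. The increment vector is an element $\eta^\epsilon\in Z$ solving the perturbed version of the second equation in (13).

The perturbed forms and right-hand sides converge as $\epsilon\to0$. Since $\beta$ is nondegenerate on $Z$, we have $y^\epsilon\to y$ and $\eta^\epsilon\to\eta$. The variance formula in Lemma 1 completes the proof. ∎

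The third lemma converts orthogonality to cycles into an identity in $\mathcal A$. Its proof adapts the classical argument for residual finiteness of free groups, in which partial permutations of a ball are completed to permutations.

**Lemma 3.** *Suppose $K+|\mathcal R|\ge3$, and let $p_1,\ldots,p_K\in\mathcal A$. Suppose that $\sum_k\langle z_k,p_kg\rangle=0$ for every positive matrix sweep, every cycle $z$ and every $g\in\sum_kV_k$. Then there is $F\in\mathcal A$ with $D_kp_k=D_kF$ for all $k$.*

*Proof.* Let $\Gamma$ be the group with generators $u_1,\ldots,u_K$ and relations $u_k^2=e$ for $k\notin\mathcal R$. Its Cayley graph, with edges $\{x,u_kx\}$, is a tree of degree $K+|\mathcal R|$. The substitution
$$\Pi_k=(2+u_k+u_k^{-1})/4\tag{14}$$
defines a homomorphism from $\mathcal A$ to the group algebra $\mathbb R[\Gamma]$. It is injective. Indeed, if $\Pi_{k_1}\cdots\Pi_{k_n}$ is a longest word of $p$, then $u_{k_1}\cdots u_{k_n}$ has a nonzero coefficient in the image of $p$. We may therefore regard each $p_k$ as a finitely supported function on $\Gamma$.

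Let $B$ be a ball about $e$ whose radius exceeds the degrees of all the $p_k$. Because $B$ is a tree, there is a function $F$ on $B$ with
$$F(u_kx)-F(x)=p_k(u_kx)-p_k(x)\tag{15}$$
on each edge of $B$. We show that $F$ is constant on the leaves of $B$.

Let $x\ne x'$ be leaves. Each has at least two edges leading out of $B$. We can thus choose distinct letters $a,a'\in\{u_k^{\pm1}:1\le k\le K\}$ with $ax,a'x'\notin B$. Add a point $\star$ to $B$ and declare $ax=a'x'=\star$. Each $u_k$ is now a partial injection of $B\cup\{\star\}$, and a partial involution if $k\notin\mathcal R$. Extend it to a permutation, or to an involution in the latter case.

Formula (14) now defines a positive matrix sweep on $E=\mathbb R^{B\cup\{\star\}}$. The kernel of $D_k=(I-u_k)^*(I-u_k)/4$ consists of the $u_k$-invariant functions. The graph is connected, so $\sum_kV_k$ is the space of functions with sum zero. Let $g$ be the indicator of $e$ minus its average. Words shorter than the radius of $B$ act on $e$ as they do in $\Gamma$. Hence $p_kg$ equals the function $p_k$, extended by zero at $\star$, plus a constant.

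By hypothesis, the projection of $(p_kg)_k$ onto $\mathcal V$ is orthogonal to the kernel of the summation map $\mathcal V\to E$. It therefore lies in the range of the adjoint map. This means that there is $f\in E$ with $p_kg-f\in\ker D_k$ for every $k$. So $f$ satisfies (15) on every edge of the finite graph. It follows that $f-F$ is constant on $B$. Also $f(x)=f(\star)=f(x')$, since every $p_k$ vanishes at these three points. Thus $F(x)=F(x')$.

Normalize $F$ to vanish on the leaves, and extend it by zero. Then (15) holds throughout $\Gamma$. Hence $p_k-F$ is $u_k$-invariant, and $D_kp_k=D_kF$ in $\mathbb R[\Gamma]$.

It remains to check that $F\in\mathcal A$. If $\mathcal R=\emptyset$, then $\mathcal A=\mathbb R[\Gamma]$. If $k\in\mathcal R$, then $u_k$ has infinite order. The finitely supported invariant function $p_k-F$ must then vanish, and $F=p_k\in\mathcal A$. ∎

The last lemma uses a finite-dimensional truncation familiar from the theory of positive noncommutative polynomials (see, e.g., Helton and McCullough, 2004).

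**Lemma 4.** *Let $\Delta=\Delta^*\in\mathcal A$. Then $\langle g,\Delta g\rangle\ge0$ for all samplers satisfying (A.1)–(A.2) and all $g\in L_0^2$ if and only if $\Delta$ is positive semidefinite in every matrix sweep.*

*Proof.* Suppose the matrix condition holds, and fix a sampler and $g$. Let $E_i$ be the span of the words of length at most $i$ applied to $g$, and take $n>\deg\Delta$. Define a matrix sweep on $E_n$ as follows. For $k\in\mathcal R$, compress $\Pi_k$ to $E_n$. For $k\notin\mathcal R$, use the orthogonal projection onto $\Pi_kE_{n-1}$. These operators agree with the original ones on $E_{n-1}$. They therefore give the same value of $\langle g,\Delta g\rangle$, which is nonnegative.

Conversely, a matrix sweep splits into its restrictions to $\sum_kV_k$ and to the common fixed space. On the first part, replace $\Pi_k$ by $(1-\epsilon)\Pi_k$ for $k\in\mathcal R$, apply Lemma 1, and let $\epsilon\to0$. On the second part, $\Delta$ acts as the sum of its coefficients. This sum is the limit of $\langle v,\Delta v\rangle$ when $v\in\mathbb R^2$ is a unit vector and the $\Pi_k$ project onto distinct lines tending to $\mathbb Rv$. It is nonnegative by Lemma 1. ∎

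## B Proofs of the main results

**Proof of Proposition 1.** By (A.2), the norms $\|P_k^t\|$ on $L_0^2$ decay geometrically. Hence $\hat h_k=\sum_{t\ge0}P_k^th_{k+t}$ is the unique solution. Up to two end terms bounded in $L^2$, the sum $\sum_{t<M}h_{k(t)}(X_t)$ equals
$$\sum_{t<M}\bigl\{\hat h_{k(t)+1}(X_{t+1})-\Pi_{k(t)}\hat h_{k(t)+1}(X_t)\bigr\}.$$
The summands are martingale differences with variances $\|\hat h_{k+1}\|^2-\|\Pi_k\hat h_{k+1}\|^2$, where $k=k(t)$. This gives the first formula in (4). Substituting $\Pi_k\hat h_{k+1}=\hat h_k-h_k$ gives the second. ∎

**Proof of Theorem 1.**

*Sufficiency.* In each of (a)–(c), we have $(I-\Pi_k^2)q_k=D_kF$ for all $k$. By (5), the cross term in (6) is
$$-\frac2K\sum_k\langle D_k\hat g_{k+1},Fg\rangle=-2\langle g,Fg\rangle.$$
In case (a), this is the calculation of Berg et al. (2019, Corollary 1). It proves (7). By Lemma 4, a rule of the form (a), (b) or (c) is safe exactly when the condition on $\Delta$ holds. This argument is also valid for $K=2$.

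*Necessity.* Let $r$ be safe. The polynomial $KI-\sum_kr_k$ has coefficient sum zero. The identity
$$I-\Pi_{k_1}\cdots\Pi_{k_n}=\sum_{i=1}^nD_{k_i}\Pi_{k_{i+1}}\cdots\Pi_{k_n}$$
shows that it can be written as $\sum_kD_kq_k$. The polynomials $r_k-I+q_{k-1}-\Pi_kq_k$ then sum to zero, so $r$ has the form (12). Fix any such representation.

Apply Lemma 2 to a positive matrix sweep, a subspace $Z$ of cycles, and any $g\in\sum_kV_k$. Let $z$ be a cycle with $\beta(\zeta,z)=0$ for all $\zeta\in Z$. Replacing $y^0$ by $y^0+tz$ leaves $g$, $s$ and $\eta$ unchanged, and replaces $y$ by $y+tz$. Safety gives
$$\gamma(y+tz-s+\eta)\le\gamma(y+tz)\qquad\text{for all }t\in\mathbb R.$$
The difference of the two sides is affine in $t$, so its slope vanishes:
$$\gamma(z,\eta-s)=0.\tag{16}$$

*Step 1: the $q_k$.* Take $Z=\{0\}$. Then $\eta=0$, and for every cycle $z$,
$$0=\gamma(z,s)=\sum_k\langle z_k,(I+\Pi_k)q_kg\rangle.$$
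Lemma 3 provides $F\in\mathcal A$ with
$$D_k\{(I+\Pi_k)q_k-F\}=0\qquad\text{for all }k.\tag{17}$$
For $k\notin\mathcal R$, this says $\Pi_k(q_k-F)=q_k-F$. Replacing $q_k$ by $F$ therefore gives an equivalent rule.

For $k\in\mathcal R$ and $p\ne0$, the longest words of $(I\pm\Pi_k)p$ are those of $p$ with the prefix $\Pi_k$. In particular, these products are nonzero, so (17) gives $F=(I+\Pi_k)q_k$. If $F\ne0$, its longest words all begin with $\Pi_k$, which can happen for at most one $k$. Hence $|\mathcal R|\ge2$ forces $F=0$ and $q_k=0$ for $k\in\mathcal R$. We have obtained (a)–(c).

*Step 2: the $w_k$.* Take a positive matrix sweep on $E$, a cycle $\zeta'$, and $g\in\sum_kV_k$. Extend the sweep to $E\oplus\mathbb R$ by letting every $\Pi_k$ vanish on the new line. Since $K\ge3$, we can form the cycles
$$\zeta=\zeta'\oplus(1,-1,0,\ldots,0),\qquad z=0\oplus(0,1,-1,0,\ldots,0).$$
They satisfy $\beta(\zeta,z)=0$ and $\gamma(z,\zeta)=-1$. Apply (16) with $Z=\mathbb R\zeta$. We have $\gamma(z,s)=0$ by Step 1, and $\eta$ is a multiple of $\zeta$, so $\eta=0$. By (13),
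$$\sum_k\langle\zeta_k',w_kg\rangle=0.$$
Lemma 3 now provides $W\in\mathcal A$ with $D_k(w_k-W)=0$ for all $k$. Since $w_{k-1}-w_k=(w_{k-1}-W)-(w_k-W)$, deleting these terms from (12) gives an equivalent rule.

Both steps used only normal targets, linear integrands and positive kernels. ∎

**Proof of Corollary 1.** Here $\Pi_kp=p$ holds exactly when every word of $p$ begins with $\Pi_k$.

(i) The rule has the form (3) with $q_k=\sum_ic_iP_{k+1}^i$, where $c_i=\sum_{l>i}p_l$. If it is safe, then (17) shows that every word of $q_1-q_3$ begins with $\Pi_1$ or $\Pi_3$. For $i\ge1$, the coefficient of $P_2^i$ in $q_1-q_3$ is $c_i$, because $4\not\equiv2$ modulo $K$. Thus $c_i=0$ for $i\ge1$, and $p_i=0$ for $i\ge2$.

The remaining rules have $F=p_1I$ and $\Delta=2p_1I-p_1^2(I-Q)$. This is positive semidefinite when $0\le p_1\le2$. The matrix sweep with all $\Pi_k=0$ shows that this range is necessary.

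(ii) Suppose $r_k=p$ for all $k$ and the rule is safe. By Theorem 1,
$$p=I-D_kF+w_{k-1}-w_k,\qquad\Pi_kw_k=w_k.$$
Averaging over $k$ gives $p=I-(I-Q)F$, and hence $(Q-\Pi_k)F=w_{k-1}-w_k$. Comparing the words that begin with $\Pi_{k+1}$ gives $\Pi_{k+1}F=0$ for every $k$. If $F\ne0$, choose a longest word of $F$ and a symbol $\Pi_j$ with which it does not begin. Then $\Pi_jF\ne0$, a contradiction. So $F=0$ and $p=I$.

(iii) For this $F$, we have $\Delta=2F-(I-Q)F^2=\sum_{i<2n}Q^i$, which is positive semidefinite.

Next, $\|Q\|<1$ on $L_0^2$. Otherwise there would be unit vectors $f_l$ with $\sum_k\|D_kf_l\|^2\to0$. Then $\Pi_1\cdots\Pi_Kf_l-f_l\to0$, contradicting (A.2). By Theorem 1, the reduction achieved by any safe rule has the form
$$2\langle g,f\rangle-\langle f,(I-Q)f\rangle\le\langle g,(I-Q)^{-1}g\rangle=\sum_{i\ge0}\langle g,Q^ig\rangle$$
for some $f\in L_0^2$. The stated rules approach this bound. ∎

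**Proof of Corollary 2.** If $\mathcal R=\emptyset$, take $F=I$, for which $\Delta=I+Q$.

If $\mathcal R=\{j\}$, then (8) is the rule of type (b) with $q_j=I/2$ and $F=(I+\Pi_j)/2$. In the operator order, $0\le F\le I$. Therefore
$$q_j^*(I-\Pi_j^2)q_j=F(I-F)\le F,\qquad FD_kF\le F^2\le F\quad(k\ne j).$$
Thus $\Delta\ge F$, and (7) gives the stated bound. Also, $\langle g,Fg\rangle=0$ only if $Fg=0$.

If $|\mathcal R|\ge2$ and $K\ge3$, apply Theorem 1(c). Finally, let $K=|\mathcal R|=2$. Step 1 above still applies and gives $q_1=q_2=0$. A safe rule therefore has $(r_1g,r_2g)=(g,g)+h$, where $h=(v,-v)$ for some $v\in L_0^2$. By reversibility,
$$\langle\hat h_1+\hat h_2,g\rangle=\langle\hat h_1,\hat g_2-\Pi_2\hat g_1\rangle+\langle\hat h_2,\hat g_1-\Pi_1\hat g_2\rangle=\langle v,\hat g_2-\hat g_1\rangle.$$
The cross terms in the second formula of (4) then cancel, so $\Sigma_r=\Sigma_0+\Sigma(h)\ge\Sigma_0$. ∎

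In the last two proofs we work in $(L_0^2)^K$ with inner product $K^{-1}\sum_k\langle x_k,y_k\rangle$. We write $(\Pi x)_k=\Pi_kx_k$, $D=I-\Pi$, $G=(g,\ldots,g)$ and $v=(\hat g_{k+1})_k$. We normalize $\|g\|=1$. Then $\|G\|=1$, and (5) gives
$$\langle Dv,G\rangle=1.\tag{18}$$

**Proof of Theorem 2.**

*Upper bound.* Put
$$\delta=\kappa-1=\frac{b^2}{1+2b},\qquad\lambda_*=\frac{1+3b}{2(1+b)}\in(b,1).$$
The equation for $b$ can be written as $(1+3b)^2=8b(1+b)(1+2b)$. Expanding and using this equation gives
$$\delta(1+\lambda)(1+2b+\lambda^2)-(1-\lambda)(\lambda-b)^2=\kappa\lambda(\lambda-\lambda_*)^2.\tag{19}$$
Define
$$d=(I-\Pi^2)^{1/2}v,\qquad a=(I-\Pi)^{1/2}(I+\Pi)^{-1/2}G,\qquad s=(I+\Pi)a .$$
By (6) and (18), $\Sigma_0=\|d\|^2$, $\Sigma_1=\|d-s\|^2$ and $\langle d,a\rangle=1$. Hence
$$\begin{aligned}
\kappa\|d\|^2-\|d-s\|^2
&=\delta\|d\|^2+2\langle d,(\Pi-b)a\rangle+\langle G,(1+2b+\Pi^2)G\rangle\\
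&=\delta\bigl\|d+\delta^{-1}(\Pi-b)a\bigr\|^2+\frac\kappa\delta\bigl\langle G,\Pi(\Pi-\lambda_*)^2(I+\Pi)^{-1}G\bigr\rangle,
\end{aligned}\tag{20}$$
where the last step uses (19). Both terms are nonnegative for positive kernels.

*Sharpness.* Let
$$\psi(\lambda)=\frac{(1-\lambda)(b-\lambda)}{\delta(1+\lambda)},\qquad A=\operatorname{diag}(0,0,\lambda_*).$$
Since $\psi(0)>1$ and $\psi(\lambda_*)<0$, there is a unit vector $g\in\mathbb R^3$ with $\langle g,\psi(A)g\rangle=1$. Let $U$ be the rotation about the axis $g$ by $1/K$ of a turn. Put
$$\Pi_k=U^kAU^{-k},\qquad y_k=\psi(\Pi_k)g=U^k\psi(A)g .$$
Averaging the rotations gives $K^{-1}\sum_ky_k=g$.

Apply Lemma 2 with $Z=\{0\}$, $y^0=y$, $q_k=I$ and $w_k=0$. It gives positive samplers with $\Sigma_0\to\|d\|^2$ and $\Sigma_1\to\|d-s\|^2$. Here $a$ and $s$ are defined as above for this matrix sweep, and
$$d=(I+\Pi)^{1/2}(I-\Pi)^{-1/2}y=\delta^{-1}(b-\Pi)a .$$
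We have $\langle d,a\rangle=\langle y,G\rangle=1$, so $d\ne0$ and (20) applies. Both terms on its right side vanish. Thus $\Sigma_1/\Sigma_0\to\kappa$.

*Unboundedness.* Let $j\in\mathcal R$. On $E=\mathbb R$, take $\Pi_j=-1+\epsilon$ and $\Pi_k=0$ for $k\ne j$. Take $y_j^0=K$ and $y_k^0=0$ for $k\ne j$. Lemma 2 with $Z=\{0\}$ gives samplers along which $\Sigma_0\to K\epsilon/(2-\epsilon)$, while the limit of $\Sigma_1$ is at least $(K-1)/K$. Now let $\epsilon\to0$. ∎

**Proof of Theorem 3.**

*Upper bound.* Let $(Sx)_k=x_{k+1}$ and $T=\Pi S$. Put
$$d=Dv,\qquad e_i=DST^iG=(D_kP_{k+1}^ig)_k,\qquad s=\sum_{i<m}e_i .$$
By (6), $\Sigma_0=\|d\|^2$ and $\Sigma_m=\|d-s\|^2$. The operator $S$ is unitary and fixes $G$, and $ST^iG=T^{i+1}G+e_i$ is an orthogonal decomposition. Consequently
$$\|e_i\|^2=\|T^iG\|^2-\|T^{i+1}G\|^2,\qquad\langle e_i,e_0\rangle=\langle e_i,G\rangle=\langle T^iG-T^{i+1}G,G\rangle .$$
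Write $\theta=\|e_0\|^2$ and $p=\langle T^mG,G\rangle\in[-1,1]$. Summing these identities gives
$$\langle s,e_0\rangle=1-p,\qquad\sum_{i=1}^{m-1}\|e_i\|^2=1-\theta-\|T^mG\|^2\le1-p^2-\theta .$$
By (18), $\langle d,e_0\rangle=1$, so $\theta>0$.

Let $d_\perp$ and $s_\perp$ be the components of $d$ and $s$ orthogonal to $e_0$. Then
$$\Sigma_0=\frac1\theta+\|d_\perp\|^2,\qquad\Sigma_m=\frac{p^2}\theta+\|d_\perp-s_\perp\|^2 .$$
Since $\theta(c-\theta)\le c/4$ for $0\le c\le1$,
$$\|s_\perp\|^2\le(m-1)(1-p^2-\theta)\le\frac{m-1}4\cdot\frac{1-p^2}\theta .$$
The triangle and Cauchy–Schwarz inequalities now give
$$\Sigma_m\le\frac{p^2}\theta+\Bigl(1+\frac{m-1}4\Bigr)\Bigl(\|d_\perp\|^2+\frac{1-p^2}\theta\Bigr)\le\frac{m+3}4\,\Sigma_0 .$$

*Lower bound.* Use the Gibbs samplers of Section 5 with $K=2m$. Set $\Omega_{jk}=\rho\in(0,1)$ for distinct $j,k\le m+1$, and set all other off-diagonal entries to zero. Take
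$$g=v_1+\cdots+v_m-v_{m+1}.$$
By (9), $K\Sigma_0=4m^2(m+1)$.

As $\rho\uparrow1$, we have $\|v_j-v_k\|\to0$ for $j,k\le m+1$. Hence $\langle g,v_k\rangle\to m-1$ and $\|\Pi_kg\|\to0$ for $k\le m+1$. For the $m$-step rule, $q_kg=\sum_{i<m}P_{k+1}^ig$, and there are three cases.

- If $k\le m$, every term with $i\ge1$ tends to zero in norm. Indeed, $\Pi_lg=g$ for $m+1<l\le K$, and each such word contains a symbol $\Pi_l$ with $l\le m+1$. So $\langle q_kg,v_k\rangle\to m-1$.
- If $k=m+1$, the next $m-1$ updates leave $g$ unchanged. So $q_kg=mg$ and $\langle q_kg,v_k\rangle\to m(m-1)$.
- If $k>m+1$, then $\langle q_kg,v_k\rangle=0$, because $q_kg$ depends only on the first $m+1$ coordinates.

Substituting in (9) gives
$$K\Sigma_m\to m(m+1)^2+m^2(m+1)^2=m(m+1)^3 .$$
Therefore $\Sigma_m/\Sigma_0\to(m+1)^2/(4m)$. ∎
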